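\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Sep}{\mathfrak{S}^1_{\rm sep}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Close-to-optimal trace-norm continuity bounds on separable states and the limits of the quasi-classical Alicki-Fannes-Winter technique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-classical Alicki-Fannes-Winter technique gives continuity bounds for characteristics of separable states, and of classical states of oscillators, in terms of the total variation distance between representing measures. We show that this distance cannot be replaced by the trace distance $\varepsilon$, and we estimate the loss.

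Our test characteristic is the conditional entropy $S(A|B)$ of the partial transpose of a separable state. For infinite-dimensional $B$ and every marginal state of $A$ with finite entropy, we find its optimal semi-continuity bound up to a universal additive constant. For marginals of rank at most $d$ the optimal bound is $\ln(d\varepsilon)+o(1)$ as $d\to\infty$ with $\varepsilon$ fixed, instead of $\varepsilon\ln d+O(1)$. If $A$ is an $\ell$-mode oscillator with a fixed energy bound, its exact order as $\varepsilon\to0$ is $\varepsilon^{1/(\ell+1)}$, instead of $\varepsilon\ln(1/\varepsilon)$. When both states obey the energy bound, no function of the corresponding Alicki-Fannes-Winter class on separable states behaves worse, up to a factor $\ln^2(1/\varepsilon)$.

We also construct classical states of $n+n$ modes, with bounded energy per mode, that are exponentially close in $n$ while the values of the characteristic differ by an amount proportional to $n$.
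\end{abstract}

\tableofcontents

\section{Introduction}

The Alicki-Fannes-Winter (AFW) technique \cite{AF,W} turns approximate affinity of a function of quantum states into a continuity bound. Shirokov \cite{Sh} adapted it to states represented as mixtures of a fixed family of states. His bounds, later refined in \cite{Sh2}, depend on the total variation distance between the mixing measures. Two families considered in \cite{Sh} are
\begin{itemize}
\item coherent states, whose mixtures are the classical states of an oscillator (Section 4.5 there);
\item pure product states, whose mixtures are the separable states (Section 5 there).
\end{itemize}
In discussing the mutual information of classical states, \cite{Sh} names the use of total variation in place of the trace distance as the drawback of the method.

For particular functions the drawback can be removed. Berta, Costa Rico, Kossmann, Lami and Zeiss \cite[Proposition 2.1]{B} proved that the conditional entropy of finite-dimensional separable states obeys the classical bound $\varepsilon\ln(d-1)+h_2(\varepsilon)$, where $d=\dim\H_A$ and $\varepsilon\le1-1/d$ is the trace distance. One might therefore expect the general bounds of \cite{Sh} to hold with the trace distance as well, perhaps with worse constants.

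We show that they do not. Consider $S_\Gamma(\rho)=S(A|B)_{\rho^\Gamma}$, the conditional entropy of the partial transpose of a separable state. For classical states, partial transposition is phase conjugation of the modes of $A$. The bounds of \cite{Sh} hold for $S_\Gamma$ with the same constants as for the conditional entropy. The table compares them with the optimal trace-distance bounds for $S_\Gamma$ found below. Here $B$ is infinite-dimensional, $g(x)=(x+1)\ln(x+1)-x\ln x$, and $F_H(E)$ is the maximal entropy at energy $E$ for a Hamiltonian satisfying the Gibbs condition.

\begin{center}\small
\begin{tabular}{l|l|l}
constraint on $\rho_A$ and regime & total variation \cite{Sh} & trace distance\\ \hline
rank $\le d$; all $d\ge2$, $\varepsilon\le1$ & $\varepsilon\ln d+g(\varepsilon)$ & order $g(d\varepsilon)$\\
rank $\le d$; $d\to\infty$, $\varepsilon$ fixed & $\varepsilon\ln d+g(\varepsilon)$ & $\ln d+\ln\varepsilon+o(1)$\\
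energy $\le E$; $E\to\infty$, $\varepsilon$ fixed & $\varepsilon F_H(E/\varepsilon)+g(\varepsilon)$ & $F_H(E)+\ln\varepsilon+o(1)$\\
$\ell$ modes, fixed energy; $\varepsilon\to0$ & order $\varepsilon\ln(1/\varepsilon)$ & order $\varepsilon^{1/(\ell+1)}$
\end{tabular}
\end{center}

Thus at any fixed trace distance $S_\Gamma$ can cross its whole range, up to an additive constant. We also prove upper bounds for the entire AFW class on separable states, with both states constrained. They show that $S_\Gamma$ is a worst case up to logarithmic factors, and that $1/(\ell+1)$ is the critical H\"older exponent of the class. Finally, we show that the replacement fails for classical states when the number of modes grows.

Several ingredients have precedents. Partial conjugation is known to change the information carried by an ensemble of product states \cite{GP,CI}. It is also known from data hiding that it can magnify the trace distance between separable states by a factor of order $d$ \cite{EW,LPW}. That effect accounts for the rank-constrained results when $\varepsilon\le1/d$, but the standard pair of Werner states changes the entropy only by a constant. Our main example is a quantum version of the lattice simplex, which has many more differences than sums \cite{HRY}. To our knowledge, the optimal continuity bounds for $S_\Gamma$ have not been studied before.

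\section{Preliminaries}

All Hilbert spaces are separable. We write $\eta(x)=-x\ln x$, $h_2(p)=\eta(p)+\eta(1-p)$, $\ln_+x=\max\{\ln x,0\}$ and $S(\rho)=\Tr\,\eta(\rho)$. The function $g$ is increasing and concave, $g(0)=0$, and
\begin{equation}\label{g}
xg(y/x)=yg(x/y)=\eta(x)+\eta(y)-\eta(x+y),\qquad g'(x)=\ln(1+1/x).
\end{equation}
The relative entropy is $D(X\|Y)=\Tr X(\ln X-\ln Y)$. In finite dimensions we also use this formula for unnormalized positive operators. The mutual information is $I(A\!:\!B)_\rho=D(\rho\|\rho_A\otimes\rho_B)$. If $S(\rho_A)<\infty$, the conditional entropy is $S(A|B)_\rho=S(\rho_A)-I(A\!:\!B)_\rho$ \cite{K}. It equals $S(\rho)-S(\rho_B)$ when $S(\rho_B)<\infty$.

Let $\Sep$ be the set of separable states of $AB$ with $S(\rho_A)<\infty$. A positive operator is called separable if it is a multiple of a separable state. For a convex set $\S_0\subseteq\Sep$, the class $L_2^1(C,D|\S_0)$ of \cite{Sh} consists of the functions $f$ on $\S_0$ such that
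\begin{gather}
-d^-h_2(p)\le f(p\rho+(1-p)\sigma)-pf(\rho)-(1-p)f(\sigma)\le d^+h_2(p),\label{laa}\\
-c^-S(\rho_A)\le f(\rho)\le c^+S(\rho_A),\label{range}
\end{gather}
for some $c^\pm,d^\pm\ge0$ with $c^-+c^+=C$ and $d^-+d^+=D$.

Let $H\ge0$ be an operator on an infinite-dimensional space $\H_A$ such that
\begin{equation}\label{gibbs}
\Tr\,e^{-\lambda H}<\infty\ \text{ for all }\lambda>0,\qquad \min\mathrm{spec}\,H=0 .
\end{equation}
The maximal entropy $F_H(E)$ of states with energy at most $E>0$ is attained at the Gibbs state $\gamma_H(E)=e^{-\lambda(E)H}/Z_H(E)$, and $F_H(E)=\lambda(E)E+\ln Z_H(E)$. As $E\to\infty$ we have $\lambda(E)\to0$ and $Z_H(E)\to\infty$. For the total number operator $\hat N$ of $\ell$ modes, $F_{\hat N}(\ell E)=\ell g(E)$.

Every separable state is the barycenter of a probability measure on pure product states \cite[Lemma 2]{Sh}. Suppose $\rho,\sigma\in\Sep$ have such measures at total variation distance at most $\varepsilon$. Theorems 1B and 2B of \cite{Sh} state that a nonnegative $f\in L_2^1(C,D|\Sep)$ satisfies
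\begin{equation}\label{Sh}
f(\rho)-f(\sigma)\le
\begin{cases}
C\varepsilon\ln d+Dg(\varepsilon)&\text{if }\rank\rho_A\le d,\\
C\varepsilon F_H(E/\varepsilon)+Dg(\varepsilon)&\text{if }\Tr H\rho_A\le E.
\end{cases}
\end{equation}

Let $\Gamma$ be transposition of $A$ in some orthonormal basis. It replaces each product vector $u\otimes v$ of a representing measure by $\bar u\otimes v$. So it is an affine bijection of $\Sep$ that preserves $\rho_B$ and the spectrum of $\rho_A$. The functions
$$
S_\Gamma(\rho)=S(A|B)_{\rho^\Gamma},\qquad I_\Gamma(\rho)=I(A\!:\!B)_{\rho^\Gamma}=S(\rho_A)-S_\Gamma(\rho)
$$
do not depend on the basis. Like their untransposed versions, they take values in $[0,S(\rho_A)]$ and belong to $L_2^1(1,1|\Sep)$ and $L_2^1(1,2|\Sep)$, respectively. Hence (\ref{Sh}) applies to both.

From now on \emph{distance} means $\frac12\|\rho-\sigma\|_1$. We write $F$ for the swap operator. If $\dim\H_A=d<\infty$ and $\tau\ge0$ is a trace-class operator on $\H_{AB}$, then
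\begin{equation}\label{facts}
\pm\tau^\Gamma\le I_A\otimes\tau_B,\qquad\text{and}\qquad \tau+I_A\otimes\tau_B\ \text{ is separable}.
\end{equation}
The first claim holds because the maps $X\mapsto I\,\Tr X\pm X^T$ have Choi matrices $I\pm F\ge0$. The second follows from the Haar integral $X+I\,\Tr X=d(d+1)\int\langle u|X|u\rangle\,|u\rangle\langle u|\,du$.

\section{The Alicki-Fannes-Winter method on separable states with the trace distance}

\subsection{Basic lemmas}

The first lemma contains the main example.

\begin{lemma}\label{ex}
Let $\dim\H_B=\infty$ and let $\omega=\sum_ia_i|i\rangle\langle i|$, $a_i>0$, be a state of $A$ with finite entropy. Let $T$ be a finite nonempty set of indices, $p=\sum_{i\in T}a_i$ and $q\in(0,1)$. There are $\rho,\sigma\in\Sep$ with $\rho_A=\sigma_A=\omega$ and $\rho_B=\sigma_B$ such that
$$
\tfrac12\|\rho-\sigma\|_1\le pq,\qquad S_\Gamma(\rho)-S_\Gamma(\sigma)\ge\sum_{i\in T}a_i\ln\frac{pq}{a_i}.
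$$
If $\omega$ has $d$ equal nonzero eigenvalues and $p=1$, then $\rho$ and $\sigma$ can be chosen to commute.
\end{lemma}

\begin{proof}
Let $T=\{1,\dots,d\}$ and $b_i=a_i/p$. Identify $\H_B$ with $\ell^2(\mathbb Z_+^d)\oplus\mathbb C|*\rangle$, and put $P(y)=(1-q)^dq^{y_1+\dots+y_d}$ for $y\in\mathbb Z_+^d$. For $\theta\in[0,2\pi)^d$ define the unit vectors
$$
u_\theta=\sum_{i\in T}\sqrt{b_i}\,e^{-\mathrm i\theta_i}|i\rangle,\qquad v_\theta=\sum_y\sqrt{P(y)}\,e^{\mathrm i\theta\cdot y}|y\rangle .
$$
Let $\sigma'$ be the uniform average of the product states $u_\theta\otimes v_\theta$. Its marginals are diagonal, with entries $b_i$ and $P(y)$. Let $\rho'=\sigma'_A\otimes\sigma'_B$. Writing $e_i$ for the unit vectors of $\mathbb Z^d$, we have
\begin{align*}
\langle i,y|\sigma'|k,y'\rangle&=\sqrt{b_ib_kP(y)P(y')}\;\mathbf 1[\,y-e_i=y'-e_k\,],\\
\langle i,y|\sigma'^{\,\Gamma}|k,y'\rangle&=\sqrt{b_ib_kP(y)P(y')}\;\mathbf 1[\,y+e_i=y'+e_k\,].
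\end{align*}

If $y_i=0$, the vector $y-e_i$ has exactly one negative coordinate, so it determines $i$ and $y$. Then $|i,y\rangle$ is an eigenvector of both $\rho'$ and $\sigma'$ with eigenvalue $b_iP(y)$. These eigenvalues sum to $1-q$. Hence $\frac12\|\rho'-\sigma'\|_1\le q$.

The state $\sigma'^{\,\Gamma}$ is a direct sum of rank-one blocks labelled by $w=y+e_i$. Its spectrum is therefore the distribution $Q$ of $y+e_i$, where $y\sim P$ and $i\sim b$ are independent. Since $P(y+e_i)=qP(y)$, the Gibbs inequality gives
$$
S(\sigma'^{\,\Gamma})\le-\sum_wQ(w)\ln P(w)=S(\sigma'_B)+\ln(1/q).
$$
Thus $S_\Gamma(\sigma')\le\ln(1/q)$, while $S_\Gamma(\rho')=\sum_i\eta(b_i)$.

Set $\rho=p\rho'+\xi$ and $\sigma=p\sigma'+\xi$, where $\xi=\sum_{i\notin T}a_i|i\rangle\langle i|\otimes|*\rangle\langle*|$. The two summands have orthogonal supports on $B$. So the distance and the difference of conditional entropies are both multiplied by $p$, which proves the estimates.

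If $b_i=1/d$, then $\rho'$ is a multiple of the identity on each block $\{y-e_i=\mathrm{const}\}$ of $\sigma'$. This gives the last claim.
\end{proof}

For positive operators on a finite-dimensional space put
$$
\Xi(X,Y)=\Tr[\eta(X)+\eta(Y)-\eta(X+Y)]=-D(X\|X+Y)-D(Y\|X+Y).
$$
This quantity is nonnegative by operator monotonicity of the logarithm. It does not decrease under a partial trace, by monotonicity of the relative entropy.

The second lemma is an AFW argument in which the added operator may have large trace.

\begin{lemma}\label{ineq}
Let $\alpha,\beta$ be states on a finite-dimensional space and let $K>0$ satisfy $\beta\le\alpha+K$. Then $D(\beta\|K)-D(\alpha\|K)\le\Xi(\alpha,K)$.
\end{lemma}

\begin{proof}
The operator $K'=K+\alpha-\beta$ is positive and $\Tr K'=\Tr K$. Using $\Xi(\beta,K')\ge0$ and then $D(K'\|K)\ge0$, we obtain
\begin{align*}
S(\alpha)+\Tr\,\eta(K)-\Xi(\alpha,K)&=\Tr\,\eta(\beta+K')\le S(\beta)+\Tr\,\eta(K')\\
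&\le S(\beta)+\Tr\,\eta(K)-\Tr(\alpha-\beta)\ln K .
\end{align*}
Rearranging gives the claim.
\end{proof}

\subsection{General results}

For a state $\omega$ of $A$ with finite entropy and nonzero eigenvalues $a_i$, define
\begin{gather*}
\Omega(\omega,\varepsilon)=\sup\left\{S_\Gamma(\rho)-S_\Gamma(\sigma)\ \middle|\ \rho,\sigma\in\Sep,\ \rho_A=\omega,\ \tfrac12\|\rho-\sigma\|_1\le\varepsilon\right\},\\
G_\delta(\omega)=\sum_ia_i\,g(\delta/a_i)=\delta\sum_ig(a_i/\delta).
\end{gather*}
Thus $\Omega$ is the optimal semi-continuity bound for a given marginal. The quantity $G_\delta(\omega)$ is the entropy per particle of a free Bose gas with mean occupation numbers $a_i/\delta$.

\begin{theorem}\label{main}
Let $\dim\H_B=\infty$, $S(\omega)<\infty$ and $\varepsilon\in(0,1]$.

\noindent\emph{A)} We have
\begin{equation}\label{A}
\sum_ia_i\ln_+\frac{\varepsilon}{a_i}-\frac\varepsilon e\ \le\ \Omega(\omega,\varepsilon)\ \le\ G_{2\varepsilon}(\omega)+g(2\varepsilon),
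\end{equation}
and the outer expressions differ by less than $4.2$.

\noindent\emph{B)} For every state $\gamma$ of $A$, with operator norm $\|\gamma\|$,
\begin{equation}\label{Bb}
0\ \le\ \Omega(\omega,\varepsilon)-S(\omega)-\ln\varepsilon\ \le\ D(\omega\|\gamma)+\|\gamma\|\,e^{1/\varepsilon}.
\end{equation}
\end{theorem}

\noindent\textbf{Note:} The upper bounds hold for any $B$, and they require nothing of $\sigma$ beyond $\sigma\in\Sep$ and closeness to $\rho$. The lower bounds use pairs with equal marginals. They therefore persist when both states are constrained, and they also apply to $I_\Gamma(\sigma)-I_\Gamma(\rho)$.

\begin{proof}
\emph{Lower bounds.} Apply Lemma \ref{ex} to a finite set $T\subseteq\{i\,|\,a_i<\varepsilon\}$. If $p>\varepsilon$, take $q=\varepsilon/p$ to obtain $\Omega\ge\sum_Ta_i\ln(\varepsilon/a_i)$. If $p\le\varepsilon$, let $q\to1$. This gives the same sum minus $p\ln(\varepsilon/p)$, and $p\ln(\varepsilon/p)\le\varepsilon/e$. The supremum over $T$ gives the lower bound in (\ref{A}). For (\ref{Bb}), let $q\uparrow\varepsilon$ and let $T$ exhaust all the indices.

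\emph{Reduction of the upper bounds to finite dimensions.} Transpose in an eigenbasis of $\omega$, and let $P_m$ project onto its first $m$ vectors. Put
$$
\Phi_m(X)=P_mXP_m+\Tr[(I-P_m)X]\,|1\rangle\langle1|,
$$
and define $\Psi_m$ on $B$ in the same way. The channel $\Phi_m\otimes\Psi_m$ preserves separability, commutes with $\Gamma$ and does not increase the distance.

For $\vartheta\in\Sep$ we have $S_\Gamma(\Phi_m\otimes\Psi_m(\vartheta))\to S_\Gamma(\vartheta)$. Indeed, the entropy and the mutual information are lower semicontinuous, the latter does not increase under local channels, and $S(\Phi_m(\vartheta_A))\le S(\vartheta_A)+h_2(\Tr P_m\vartheta_A)$.

Next, $\Phi_m$ merges eigenvalues of $\omega$, so $G_\delta(\Phi_m(\omega))\le G_\delta(\omega)$ by subadditivity of $g$. Also $D(\Phi_m(\omega)\|\Phi_m(\gamma))\le D(\omega\|\gamma)$ and $\|\Phi_m(\gamma)\|\to\|\gamma\|$. So we may assume that $A$ and $B$ are finite-dimensional. Write $\alpha=\rho^\Gamma$ and $\beta=\sigma^\Gamma$.

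\emph{Upper bound in A.} Fix $\delta>2\varepsilon$. Choose an invertible operator $\kappa\ge\Tr_A|\rho-\sigma|$ with $\Tr\kappa=\delta$, and put $K=I_A\otimes\kappa$. Applying (\ref{facts}) to the positive and negative parts of $\rho-\sigma$ gives $\beta\le\alpha+K$. We also have $\alpha_B\le\beta_B+\kappa$. Since $S(A|B)_\alpha=D(\alpha_B\|\kappa)-D(\alpha\|K)$, and likewise for $\beta$, two applications of Lemma \ref{ineq} yield
\begin{align*}
S(A|B)_\alpha-S(A|B)_\beta&=[D(\beta\|K)-D(\alpha\|K)]+[D(\alpha_B\|\kappa)-D(\beta_B\|\kappa)]\\
&\le\Xi(\alpha,K)+\Xi(\beta_B,\kappa)\\
&\le\Xi(\alpha_A,\delta I_A)+\Xi(1,\delta)=G_\delta(\omega)+g(\delta).
\end{align*}
The last line traces out $B$ and uses (\ref{g}). Now let $\delta\downarrow2\varepsilon$.

Since $g'(x)\le1/x$, we have $g(2x)\le\ln_+x+g(2)$. Hence the outer expressions in (\ref{A}) differ by at most $2g(2)+1/e<4.2$.

\emph{Upper bound in B.} Put $M=\beta_B^{-1/2}\beta\beta_B^{-1/2}$, with the inverse taken on the support. Both $\beta$ and $\beta^\Gamma$ are separable, so both are dominated by $I_A\otimes\beta_B$. Therefore
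\begin{equation}\label{M}
0\le M\le I,\qquad0\le M^\Gamma\le I,\qquad\Tr_AM\le I_B .
\end{equation}
Let $x=\Tr\,\alpha M$. Then $\Tr\,\beta M-x=\Tr(\sigma-\rho)M^\Gamma\le\varepsilon$. The relative entropy is at most the sandwiched R\'enyi divergence of order $2$ \cite{ML}, that is, $D(\beta\|I_A\otimes\beta_B)\le\ln\Tr\,\beta M$. Thus
\begin{equation}\label{B1}
-S(A|B)_\beta\le\ln(\varepsilon+x)\le\ln\varepsilon+x/\varepsilon .
\end{equation}
By (\ref{M}), $y=\Tr(\gamma^T\otimes\alpha_B)M\le\|\gamma\|$. Apply the measurement $\{M,I-M\}$, and then the classical inequality $D(P\|Q)\ge\mathbb E_P\varphi-\ln\mathbb E_Qe^\varphi$ with $\varphi=(1/\varepsilon,0)$. This gives
$$
D(\alpha\|\gamma^T\otimes\alpha_B)\ge x/\varepsilon-\ln(1-y+ye^{1/\varepsilon})\ge x/\varepsilon-\|\gamma\|e^{1/\varepsilon}.
$$
The left side equals $S(\omega)+D(\omega\|\gamma)-S(A|B)_\alpha$. Combining this with (\ref{B1}) cancels $x/\varepsilon$ and proves (\ref{Bb}).
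\end{proof}

The next theorem limits the loss for an arbitrary function of the class. Its part A is a direct combination of the AFW argument with the known order-$d$ comparison of norms in data hiding \cite{LPW}.

\begin{theorem}\label{class}
Let $f\in L_2^1(C,D|\Sep)$ and let $\rho,\sigma\in\Sep$ be at distance at most $\varepsilon$.

\noindent\emph{A)} If $\dim\H_A=d<\infty$ and $t=(2d+1)\varepsilon$, then $|f(\rho)-f(\sigma)|\le Ct\ln d+Dg(t)$.

\noindent\emph{B)} If $A$ is an $\ell$-mode oscillator, $\Tr\hat N\rho_A,\Tr\hat N\sigma_A\le\ell E$ and $\varepsilon\le1/2$, then
$$
|f(\rho)-f(\sigma)|\le c_{\ell,E}\,(C+D)\,\varepsilon^{1/(\ell+1)}\ln^2(1/\varepsilon),
$$
where $c_{\ell,E}$ depends only on $\ell$ and $E$.
\end{theorem}

\begin{proof}
Assume $\rho\ne\sigma$, and suppose that $\rho-\sigma=t(\tau_+-\tau_-)$ with $\tau_\pm\in\Sep$. Apply (\ref{laa}) and (\ref{range}) to the two forms of the state $(\rho+t\tau_-)/(1+t)=(\sigma+t\tau_+)/(1+t)$, as in \cite{W}. We obtain
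\begin{equation}\label{afw}
|f(\rho)-f(\sigma)|\le Ct\max_\pm S([\tau_\pm]_A)+Dg(t).
\end{equation}

A) By (\ref{facts}), a Hermitian trace-class operator $Y$, with positive and negative parts $Y_\pm$, is a difference of two separable operators:
\begin{equation}\label{jordan}
Y=(Y_++I_A\otimes\Tr_A|Y|)-(Y_-+I_A\otimes\Tr_A|Y|).
\end{equation}
For $Y=\rho-\sigma$ each has trace at most $(2d+1)\varepsilon$. Now use (\ref{afw}).

B) For $j\ge0$ let $P_j$ be the spectral projector of $\hat N+1$ for $[2^j,2^{j+1})$. Its rank $d_j$ is at most $2^{\ell(j+1)}$. Put $\Delta=\rho-\sigma$ and $\Delta_{jk}=\frac12(P_j\Delta P_k+P_k\Delta P_j)$. Fix $j$ and $k$, and let $P$ project onto the sum of the ranges of $P_j$ and $P_k$.

Suppose that $P\Delta P=U-V$, where $U,V$ are separable and $\Tr P_i(U+V)\le u_i$ for $i=j,k$. With $R_\pm=sP_j\pm s^{-1}P_k$, $s>0$, we have
$$
\Delta_{jk}=\tfrac14(R_+UR_++R_-VR_-)-\tfrac14(R_-UR_-+R_+VR_+).
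$$
Both terms are separable. The sum of their traces is at most $\frac12(s^2u_j+s^{-2}u_k)$, which equals $\sqrt{u_ju_k}$ for a suitable $s$.

We have two choices of $U$ and $V$. Taking $P\rho P$ and $P\sigma P$ gives $u_i=2(\ell E+1)2^{-i}$, by the energy constraint. Applying (\ref{jordan}) to $P\Delta P$, with the range of $P$ in place of $\H_A$, gives $u_i=6\varepsilon d_i$. Use the better of the two. Then $\Delta_{jk}=X^+_{jk}-X^-_{jk}$, where $X^\pm_{jk}$ are separable, have $A$-marginals supported in the range of $P$, and satisfy
$$
\Tr X_{jk}^\pm\le c\,m_{j+k},\qquad m_r=\min\{2^{-r/2},\ \varepsilon2^{\ell r/2}\}.
$$
Here and below the constants depend only on $\ell$ and $E$.

The sums $X^\pm=\sum_{j,k}X^\pm_{jk}$ converge in trace norm, and $\Delta=X^+-X^-$. So they have the same trace $t$, and we put $\tau_\pm=X^\pm/t$. For the state $\xi=\sum_j2^{-j-1}P_j/d_j$, the operator $-\ln\xi$ is at most $(\ell+1)(j+1)\ln2$ on the range of $P_j$. Since $S([\tau_\pm]_A)\le-\Tr[\tau_\pm]_A\ln\xi$, we get
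$$
t\le c\sum_{r\ge0}(r+1)m_r,\qquad tS([\tau_\pm]_A)\le c'\sum_{r\ge0}(r+1)^2m_r .
$$
The sequence $m_r$ is at most $\varepsilon^{1/(\ell+1)}$, and it decays geometrically on both sides of $r_0=\frac2{\ell+1}\log_2(1/\varepsilon)$. The two sums are therefore $O(\varepsilon^{1/(\ell+1)}\ln(1/\varepsilon))$ and $O(\varepsilon^{1/(\ell+1)}\ln^2(1/\varepsilon))$. Inequality (\ref{afw}) completes the proof.
\end{proof}

\section{Applications to separable and classical states}

In Sections 4.1 and 4.2 the system $B$ is infinite-dimensional and $\varepsilon\in(0,1]$.

\subsection{Rank constraint}

For $2\le d\le\dim\H_A$ let $\Omega_d(\varepsilon)$ be the supremum of $\Omega(\omega,\varepsilon)$ over states $\omega$ of rank at most $d$.

\begin{proposition}\label{rank}
\emph{A)} $\ \ln(d\varepsilon)\le\Omega_d(\varepsilon)\le\ln(d\varepsilon)+e^{1/\varepsilon}/d$.

\noindent\emph{B)} There is an absolute constant $c>0$ such that
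$$
c\,g(d\varepsilon)\le\Omega_d(\varepsilon)\le g(2d\varepsilon)+g(2\varepsilon)\le3g(d\varepsilon).
$$
\end{proposition}

\begin{proof}
A) Use (\ref{Bb}) with $\gamma$ maximally mixed on a $d$-dimensional subspace containing the support of $\omega$. Then $S(\omega)+D(\omega\|\gamma)=\ln d$ and $\|\gamma\|=1/d$. For the lower bound take $\omega=\gamma$.

B) Concavity of $g$ and (\ref{g}) give $G_\delta(\omega)\le\delta d\,g(1/(d\delta))=g(d\delta)$. So the upper bounds follow from (\ref{A}).

For the lower bound let $\pi_\pm=(I\pm F)/(d(d\pm1))$. The Werner states $w_q=(1-q)\pi_++q\pi_-$ have maximally mixed marginals and are separable for $q\le1/2$ \cite{We}. The state $w_q^\Gamma$ is isotropic, with weight $(1-2q)/d$ on the maximally entangled vector. Take $q=\frac12\min\{d\varepsilon,1\}$, $\rho=w_q^\Gamma$ and $\sigma=w_0^\Gamma$. Their distance is $2q/d\le\varepsilon$, and
$$
S_\Gamma(\rho)-S_\Gamma(\sigma)=h_2(q)-q\ln\frac{d+1}{d-1}\ge h_2(q)-q\ln3\ge h_2(q)/5,
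$$
because $h_2(q)\ge q\ln4$. Thus $\Omega_d(\varepsilon)\ge\max\{h_2(q)/5,\ \ln(d\varepsilon)\}$. This is at least $c\,g(d\varepsilon)$, since $g(t)\le t\ln(2/t)+t$ for $t\le1$ and $g(t)\le\ln t+\ln4$ for $t\ge1$.
\end{proof}

\begin{remark}
By part A, no bound of the form $\varphi(\varepsilon)\ln d+\psi(\varepsilon)$ holds for $S_\Gamma$ or $I_\Gamma$ if $\varphi(\varepsilon)<1$ for even one $\varepsilon>0$. In particular, these functions are not asymptotically continuous. The pairs in Lemma \ref{ex} that show this commute. So the invariance condition on the domain in \cite[Corollary 1]{Sh} cannot be dropped either.
\end{remark}

\begin{remark}
For the whole class $L_2^1(1,1|\Sep)$ with $\dim\H_A=d$, Theorem \ref{class}A and the trivial bound $\ln d$ match Proposition \ref{rank} up to a factor $O(\ln d)$. They match up to an absolute constant factor when $\varepsilon\le d^{-2}$ or $\varepsilon\ge d^{-1/2}$.
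\end{remark}

\subsection{Energy constraint}

Let $\Omega_H(E,\varepsilon)$ be the supremum of $\Omega(\omega,\varepsilon)$ over states with $\Tr H\omega\le E$, where $E>0$.

\begin{proposition}\label{energy}
\emph{A)} If $H$ satisfies (\ref{gibbs}), then
$$
0\le\Omega_H(E,\varepsilon)-F_H(E)-\ln\varepsilon\le e^{1/\varepsilon}/Z_H(E).
$$
The right side tends to zero as $E\to\infty$ with $\varepsilon$ fixed.

\noindent\emph{B)} If $A$ is an $\ell$-mode oscillator and $E>0$ is fixed, then, as $\varepsilon\to0$,
$$
e^{-1/(\ell+1)}-o(1)\ \le\ \frac{\Omega_{\hat N}(\ell E,\varepsilon)}{(\ell+1)(E^\ell\varepsilon)^{1/(\ell+1)}}\ \le\ (2\zeta(\ell+1))^{1/(\ell+1)}+o(1),
$$
where $\zeta$ is the Riemann zeta function.
\end{proposition}

\noindent\textbf{Note:} The ratio of the two constants in part B is less than $3$ for every $\ell$, and it tends to $1$ as $\ell\to\infty$.

\begin{proof}
A) Use (\ref{Bb}) with $\gamma=\gamma_H(E)$. Then $\|\gamma\|=1/Z_H(E)$ and $S(\omega)+D(\omega\|\gamma)=\lambda(E)\Tr H\omega+\ln Z_H(E)\le F_H(E)$. For the lower bound take $\omega=\gamma$.

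B) Let $b_{\bar n}$, $\bar n\in\mathbb Z_+^\ell$, be the diagonal entries of $\omega$ in the Fock basis, and let $\delta=2\varepsilon$. By concavity, $G_\delta(\omega)\le\delta\sum_{\bar n}g(b_{\bar n}/\delta)$. The vacuum term is at most $\delta g(1/\delta)=g(\delta)$. In the other terms use the inequality $g(x)\le sx-\ln(1-e^{-s})$ with $s=\lambda|\bar n|$, where $\lambda>0$ and $|\bar n|=n_1+\dots+n_\ell$. Expanding the logarithm gives
$$
G_\delta(\omega)\le g(\delta)+\lambda\ell E+\delta\sum_{k\ge1}\frac1k\left[(1-e^{-k\lambda})^{-\ell}-1\right].
$$
The function $s^\ell[(1-e^{-s})^{-\ell}-1]$ is bounded on $(0,\infty)$ and tends to $1$ as $s\to0$. By dominated convergence the last sum is $(\zeta(\ell+1)+o(1))\lambda^{-\ell}$ as $\lambda\to0$. Choose $\lambda=(\zeta(\ell+1)\delta/E)^{1/(\ell+1)}$. The upper bound then follows from (\ref{A}), as $g(\delta)$ is of lower order.

For the lower bound take $\omega$ diagonal, with $b_{\bar n}=\varepsilon e^{-1-\lambda|\bar n|}$ for $\bar n\ne0$ and the remaining weight on the vacuum. Its energy is $\ell\varepsilon e^{-1-\lambda}(1-e^{-\lambda})^{-\ell-1}$. Choose $\lambda$ to make this equal to $\ell E$. Then $\lambda\sim(\varepsilon/(eE))^{1/(\ell+1)}$ and $p=\sum_{\bar n\ne0}b_{\bar n}\sim\lambda E\to0$. So $\omega$ is a state for small $\varepsilon$, and
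$$
\sum_{\bar n\ne0}b_{\bar n}\ln(\varepsilon/b_{\bar n})=p+\lambda\ell E\sim(\ell+1)(E^\ell\varepsilon/e)^{1/(\ell+1)}.
$$
It remains to apply (\ref{A}).
\end{proof}

The examples have equal marginals. So Proposition \ref{energy}B and Theorem \ref{class}B together give the following.

\begin{corollary}
Let $A$ be an $\ell$-mode oscillator, $\dim\H_B=\infty$ and $E>0$. On the separable states with $\Tr\hat N\rho_A\le\ell E$, every function in $L_2^1(1,1|\Sep)$ is H\"older continuous in the trace norm with every exponent below $1/(\ell+1)$. The function $S_\Gamma$ is not H\"older continuous there with any exponent above $1/(\ell+1)$.
\end{corollary}

\subsection{Classical states of quantum oscillators}

Let $A$ and $B$ consist of $n$ modes each. Transposition in the Fock basis sends the coherent state $|z\rangle$ to $|\bar z\rangle$, so it preserves classicality. For classical states with $\Tr\hat N\rho_A\le nE$, Proposition 7B of \cite{Sh} gives
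\begin{equation}\label{cl}
S_\Gamma(\rho)-S_\Gamma(\sigma)\le\varepsilon ng(E/\varepsilon)+g(\varepsilon),
\end{equation}
where $\varepsilon$ is the total variation distance between the $P$-measures. For $\varepsilon=e^{-cn}$ the right side tends to zero as $n\to\infty$.

The states of Lemma \ref{ex} are not classical, so a different example is needed. We use the random sampling argument of quantum covering lemmas \cite{AW}. Ruzsa used a similar sampling idea to construct sets with many differences and few sums \cite{R}. Put
$$
J(E)=\sup\{g(x)+g(y)-g(x+y+2xy)\ |\ x,y>0,\ x(1+y)<E\}.
$$

\begin{proposition}\label{class-st}
\emph{A)} Let $E>0$ and $j<J(E)$. There is $c>0$ such that, for all large $n$, there are classical states $\rho,\sigma$ of $n+n$ modes with $\Tr\hat N\rho_A,\Tr\hat N\sigma_A\le nE$ and
$$
\tfrac12\|\rho-\sigma\|_1\le e^{-cn},\qquad S_\Gamma(\rho)-S_\Gamma(\sigma)\ge jn,\qquad I_\Gamma(\sigma)-I_\Gamma(\rho)\ge jn .
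$$

\noindent\emph{B)} $J(E)>0$ for all $E>0$, and $J(E)/g(E)\to1$ as $E\to0$.
\end{proposition}

\noindent\textbf{Note:} Under this constraint $S_\Gamma$ takes values in $[0,ng(E)]$. So (\ref{cl}) fails for the trace distance at every energy, and at low energy the jump is almost the whole range.

\begin{proof}
A) Choose admissible $x,y$ with $g(x)+g(y)-g(u+v)>j$, where $u=x(1+y)$ and $v=y(1+x)$. Let $\gamma$ be the average of the two-mode coherent states $|\sqrt u\,z,\sqrt v\,z\rangle$ over a standard complex Gaussian $z$. A beam splitter turns $\gamma$ into a thermal state times the vacuum, so $S(\gamma)=g(u+v)$.

The state $\gamma^\Gamma$ is centered Gaussian. Its normally ordered second moments are $\langle a^\dagger a\rangle=u$, $\langle b^\dagger b\rangle=v$ and $\langle ab\rangle=\sqrt{uv}$, with the other independent ones equal to zero. Its symplectic eigenvalues are
$$
\tfrac12\left[\sqrt{(u+v+1)^2-4uv}\pm(u-v)\right]=x+\tfrac12,\ \ y+\tfrac12 .
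$$
Hence $S(\gamma^\Gamma)=g(x)+g(y)$ \cite[Chapter 12]{Ho}.

Fix $R'$ and $R$ with $S(\gamma)<R'<R<S(\gamma^\Gamma)-j$. Let $\rho=\gamma^{\otimes n}$. Let $\sigma$ be the uniform mixture of $m=\lceil e^{nR}\rceil$ coherent states drawn independently from the $P$-measure of $\rho$. Then $\mathbb E\sigma=\rho$ and $\mathbb E\|\sigma-\rho\|_2^2\le1/m$.

Let $\Pi$ be the spectral projector of $\rho$ for $[e^{-nR'},1]$. Its rank is at most $e^{nR'}$. For $s\in(0,1)$,
$$
\Tr\rho(I-\Pi)\le(e^{-sR'}\Tr\gamma^{1-s})^n.
$$
This is exponentially small for small $s$, since $\ln\Tr\gamma^{1-s}=sS(\gamma)+O(s^2)$. Any state $\vartheta$ satisfies $\|\vartheta-\Pi\vartheta\Pi\|_1\le2\sqrt{\Tr\vartheta(I-\Pi)}$. Together with the Cauchy-Schwarz and Jensen inequalities, this gives
$$
\mathbb E\|\sigma-\rho\|_1\le\sqrt{e^{nR'}/m}+4\sqrt{\Tr\rho(I-\Pi)}.
$$
By Markov's inequality, for some $c>0$ the distance exceeds $e^{-cn}$ with probability $o(1)$. Also $\Tr\hat N\sigma_A>nE$ with probability at most $u/E<1$. For large $n$ fix a realization that avoids both events.

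Proposition 1 of \cite{Sh} states that $S(\vartheta)-S(\vartheta')\le\varepsilon F_H(E'/\varepsilon)+g(\varepsilon)$ for states at distance at most $\varepsilon$ with $\Tr H\vartheta\le E'$. With $\varepsilon=e^{-cn}$ it gives $S(\sigma_X)\ge S(\rho_X)-o(1)$ for $X=A,B$. Finally, $\sigma^\Gamma$ is a mixture of $m$ pure states, so
$$
S(\rho^\Gamma)-S(\sigma^\Gamma)\ge nS(\gamma^\Gamma)-\ln m=n(S(\gamma^\Gamma)-R)-o(1).
$$
Both entropy estimates follow for large $n$.

B) Concavity of $g$ gives
$$
g(x)+g(y)-g(x+y+2xy)\ge g(x)-x(1+2y)\ln(1+1/y).
$$
The right side is positive for fixed $y$ and small $x$. For $y=1/\ln(1/E)$ and $x=E/(1+2y)$ it equals $(1-o(1))g(E)$ as $E\to0$. Clearly $J(E)\le g(E)$.
\end{proof}

\section{Remarks on other applications}

Our results can be restated for the ordinary conditional entropy under restricted measurements. Call states $\alpha,\beta$ \emph{$\varepsilon$-PPT-close} if $|\Tr M(\alpha-\beta)|\le\varepsilon$ whenever $0\le M\le I$ and $0\le M^\Gamma\le I$. Such tests include all those implementable by local operations and classical communication.

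\begin{corollary}
Let $2\le\dim\H_A=d<\infty$, $\dim\H_B=\infty$ and $\varepsilon\in(0,1]$. The supremum of $S(A|B)_\alpha-S(A|B)_\beta$ over $\varepsilon$-PPT-close separable states lies between $\ln(d\varepsilon)$ and $\ln(d\varepsilon)+e^{1/\varepsilon}/d$.
\end{corollary}

\begin{proof}
For the lower bound take the partial transposes of the states in Lemma \ref{ex}, with $\omega=I_A/d$, $p=1$ and $q\uparrow\varepsilon$. For the upper bound, the proof of Theorem \ref{main}B uses closeness only through the test $M$ in (\ref{M}). Moreover, the local channels used there preserve PPT-closeness. Take $\gamma=I_A/d$.
\end{proof}

Asymptotic continuity of $S_\Gamma$ also fails when $A$ and $B$ have the same finite dimension. Repeat the sampling argument of Proposition \ref{class-st} with $\gamma$ the Haar average of the two-qubit states $\psi\otimes\psi$, using the Fannes inequality for the marginals. Here $S(\gamma)=\ln3$ and $S(\gamma^\Gamma)=\frac12\ln12$, and their difference exceeds $0.2\ln2$. So for some $c>0$ and all large $d=2^n$ there are separable states on $\mathbb C^d\otimes\mathbb C^d$, at distance at most $d^{-c}$, whose values of $S_\Gamma$ differ by at least $0.2\ln d$.

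We have not determined the best coefficient in place of $0.2$, whether the logarithmic factors in Theorem \ref{class} are necessary, or the optimal bound for $S_\Gamma$ on classical states of a fixed number of modes.

\end{document}
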